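# HYBRID STEEPEST DESCENT FOR CONVEX MINIMIZATION OVER SPLIT EQUILIBRIUM AND FIXED POINT PROBLEMS WITH AN UNBOUNDED OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a strongly convex function, whose subgradients grow at most linearly, over the common solutions of a monotone split equilibrium problem and a fixed point problem. The mappings are multivalued, demicontractive and demiclosed, and satisfy the endpoint condition. The linear operator $\ell$ linking the two Hilbert spaces is usually assumed bounded; we assume only that it is closed. For bifunctions posed on $\mathcal D$ and $Q$, we show that a method converging for all consistent data exists if and only if $\mathcal D\cap\ell^{-1}(Q)$ is closed. If this set is closed, a hybrid steepest-descent scheme that solves a quadratic problem over it at each step converges strongly. If it is not, no deterministic method based on evaluations of the mappings is even weakly convergent for all data. When $Q$ is bounded or the second bifunction is coercive, a linear equation can replace the quadratic problem.

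**Key Words and Phrases:** Hybrid steepest descent method, split equilibrium problem, unbounded operator, multivalued demicontractive mapping, convex minimization, strong convergence.

**2020 Mathematics Subject Classification:** 47J25, 47H09, 47H10, 65K15, 90C25.

## 1. Introduction

In what follows, $\mathcal H_1$ and $\mathcal H_2$ are real Hilbert spaces, $\mathcal D\subseteq\mathcal H_1$ and $Q\subseteq\mathcal H_2$ are nonempty, closed and convex, and $\Phi:\mathcal H_1\to\mathbb R$ is continuous and strongly convex. To minimize a smooth $\Phi$ over the fixed point set of a nonexpansive mapping $S$, Yamada [16] introduced the hybrid steepest-descent method
$$t_{n+1}=St_n-\alpha_{n+1}\Phi'(St_n).\tag{1.1}$$
It was extended to quasi-nonexpansive mappings in [17], and to demicontractive mappings by Maingé [10].

For a bifunction $G:\mathcal D\times\mathcal D\to\mathbb R$, the equilibrium problem of Blum and Oettli [2] has the solution set
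$$EP(G)=\{x\in\mathcal D:\ G(x,y)\ge0\text{ for all }y\in\mathcal D\}.$$
Split problems originate in [4]; see [11] for the equilibrium version. Given bifunctions $G_1$ on $\mathcal D$ and $G_2$ on $Q$, and a linear operator $\ell$ from $\mathcal H_1$ to $\mathcal H_2$, the split equilibrium problem has the solution set
$$\Omega=\{x\in EP(G_1)\cap\operatorname{dom}\ell:\ \ell x\in EP(G_2)\}.$$
For multivalued mappings $S_j$, we consider the problem
$$\text{minimize }\Phi\text{ over }\Pi:=\Omega\cap\bigcap_jFix(S_j).\tag{1.2}$$

In 2025, Arfat, Khan and Kumam [1] studied (1.2) for finitely many demicontractive mappings, a Lipschitz continuous and strongly monotone $\Phi'$, and a bounded $\ell$. Their Theorem 3.4 asserts the strong convergence of
$$\begin{cases}x_n=t_n-\alpha_n\Phi'(t_n),\\ y_n=T^{G_1}_{m_n}\big(I-\hbar\ell^*(I-T^{G_2}_{m_n})\ell\big)x_n,\\ t_{n+1}=(1-\gamma_n)x_n+\gamma_n\sum_j\mu_jw_n^{(j)},\quad w_n^{(j)}\in S_jy_n,\end{cases}\tag{1.3}$$
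where $T^G_m$ is the resolvent of $G$ and $0<\hbar<\|\ell\|^{-2}$. The proof uses demiclosedness and the endpoint condition, which we shall assume explicitly. The scheme itself also needs a correction; see Example 4.3.

Related strong convergence theorems treat variational inequalities over split feasibility sets [3], as well as infinite families of mappings with several output spaces and step sizes that do not involve $\|\ell\|$ [7]. These results, like all others on (1.2) known to us, assume that $\ell$ is bounded. This excludes constraints on derivatives in $L^2$, such as gradient bounds or monotonicity.

The usual reformulations do not remove the assumption. In the graph norm of $\ell$, the function $\Phi$ need not be strongly convex, nor the $S_j$ demicontractive. In $\mathcal H_1\times\mathcal H_2$, the objective is constant in the second variable, and the result of Ogura and Yamada [13] for non-strictly convex objectives is finite-dimensional. A closed operator is allowed in the multiplier method of [9], but there the objective is strongly convex in the image variable. This leads to the following question.

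*For which closed operators $\ell$ can (1.2) be solved by a strongly convergent scheme?*

Under the standing assumptions of Section 2, we answer it as follows.

1. We give a hybrid steepest-descent scheme for any coupling with a closed convex graph. Its asymptotic error is bounded in terms of a relaxation gap. The gap vanishes, for example, if $Q$ is bounded or $G_2$ is coercive, and one linear equation per step then suffices for a closed linear $\ell$ (Theorem 3.4).
2. For a closed linear $\ell$, the exact replacement for boundedness is closedness of $\mathcal D\cap\ell^{-1}(Q)$. This condition suffices when the last step of the scheme is taken over that set. It is necessary for every deterministic method that knows the mappings only through evaluations (Theorem 3.5).

Several ingredients are borrowed. Projection onto a graph is used in splitting methods [14] and in Morozov's stabilization of unbounded operators [8]. Variable metrics are standard [6], although ours degenerate in the limit. The use of subsequences with small residuals goes back to Maingé [10], and adversarial oracles to Nemirovsky and Yudin [12].

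Section 2 introduces the assumptions, the scheme and its basic estimate. Section 3 contains the main theorems, and Section 4 gives examples.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, and $\mathcal{CB}(\mathcal D)$ for the nonempty closed bounded subsets of $\mathcal D$.

**Assumption 2.1.** Each pair $(G,X)\in\{(G_1,\mathcal D),(G_2,Q)\}$ satisfies, for all $x,y,z\in X$:

- (A1) $G(x,x)=0$;
- (A2) $G(x,y)+G(y,x)\le0$;
- (A3) $\limsup_{\theta\downarrow0}G(\theta z+(1-\theta)x,y)\le G(x,y)$;
- (A4) $G(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.2** ([2, 5]). *Let $(G,X)$ satisfy (A1)–(A4), and let $m>0$. For each $s$ in the ambient space there is a unique $r=T^G_ms\in X$ such that $G(r,q)+\frac1m\langle q-r,r-s\rangle\ge0$ for all $q\in X$. The mapping $T^G_m$ is firmly nonexpansive, and*
$$Fix(T^G_m)=EP(G)=\{r\in X:\ G(q,r)\le0\text{ for all }q\in X\}.\tag{2.1}$$

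By (A2), the point $r=T^G_ms$ satisfies
$$G(q,r)\le\frac1m(1+\|q\|)(1+\|r\|)\|r-s\|\qquad(q\in X).\tag{2.2}$$

**Assumption 2.3.** The family $S_j:\mathcal D\to\mathcal{CB}(\mathcal D)$ is finite or countable, and there is $\eta\in[0,1)$ such that for every $j$:

- (S1) $\|w-u\|^2\le\|y-u\|^2+\eta\|y-w\|^2$ for all $y\in\mathcal D$, $w\in S_jy$ and $u\in Fix(S_j)$;
- (S2) if $y_k\rightharpoonup y$, $w_k\in S_jy_k$ and $y_k-w_k\to0$, then $y\in Fix(S_j)$.

Condition (S1) holds if $S_j$ is demicontractive for the Hausdorff metric and satisfies the endpoint condition, that is, $S_ju=\{u\}$ on $Fix(S_j)$. The inequality in (S1) can be rewritten as
$$2\langle y-w,y-u\rangle\ge(1-\eta)\|y-w\|^2.\tag{2.3}$$
Conversely, a point $u\in\mathcal D$ that satisfies (2.3) for all $y\in\mathcal D$ and $w\in S_jy$ is a fixed point, as $y=u$ shows. Hence $Fix(S_j)$ is closed and convex, and so is
$$C:=EP(G_1)\cap\bigcap_jFix(S_j).$$

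We describe the coupling by an arbitrary closed convex set $\Gamma\subseteq\mathcal H_1\times\mathcal H_2$, and put
$$\widehat\Pi=\Gamma\cap(C\times EP(G_2)),\qquad\Pi=\{u:\ (u,v)\in\widehat\Pi\text{ for some }v\}.$$
If $\Gamma=\operatorname{gr}\ell$ is the graph of a closed linear operator, then $\Pi$ is the set in (1.2).

We assume that $\Pi\ne\emptyset$. This set is convex, but it need not be closed. Let $\bar u$ be the unique minimizer of $\Phi$ over $\overline\Pi$. Then $\Phi(\bar u)=\inf_\Pi\Phi$, and $\bar u$ is the solution of (1.2) whenever a solution exists.

We now state the scheme. Fix $\mu_j>0$ with $\sum_j\mu_j=1$. From an arbitrary $(t_0,s_0)\in\mathcal H_1\times\mathcal H_2$, compute
$$\begin{cases}
x_n=t_n-\alpha_n\xi_n,\quad\xi_n\in\partial\Phi(t_n),\\
y_n=T^{G_1}_{m_n}x_n,\\
z_n=(1-\gamma_n)y_n+\gamma_n\sum_j\mu_jw_n^{(j)},\quad w_n^{(j)}\in S_jy_n,\\
r_n=T^{G_2}_{m_n}\tilde s_n,\quad\tilde s_n=(1-\alpha_n)s_n,\\
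(t_{n+1},s_{n+1})=\operatorname*{argmin}\limits_{(x,y)\in\Gamma_n}\big\{\|x-z_n\|^2+\tau_n\|y-r_n\|^2\big\}.
\end{cases}\tag{2.4}$$
All selections are arbitrary. The series converges because (2.3) bounds $\|y_n-w_n^{(j)}\|$ uniformly in $j$. We impose the following conditions.

- (C1) $0<\inf_n\gamma_n\le\sup_n\gamma_n<1-\eta$.
- (C2) $\inf_nm_n>0$.
- (C3) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.
- (C4) $(\tau_n)$ is positive and nonincreasing, $\tau_n\to0$ and $\alpha_n/\tau_n^2\to0$.
- (C5) There are $\Psi,L>0$ such that, for all $x,u\in\mathcal H_1$ and $\xi\in\partial\Phi(x)$,
$$\Phi(u)\ge\Phi(x)+\langle\xi,u-x\rangle+\tfrac\Psi2\|u-x\|^2,\qquad\|\xi\|\le L(1+\|x\|).$$
- (C6) The sets $\Gamma_0\supseteq\Gamma_1\supseteq\cdots$ are closed and convex, and $(\mathcal D\times Q)\cap\bigcap_n\Gamma_n=(\mathcal D\times Q)\cap\Gamma$.

Condition (C4) does not restrict $(\alpha_n)$, since one may take $\tau_n=(\sup_{k\ge n}\alpha_k)^{1/3}$. Condition (C5) holds if $\Phi'$ is Lipschitz continuous and strongly monotone. For $\Gamma=\operatorname{gr}\ell$, there are three natural choices in (C6).

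**(I)** $\Gamma_n=\operatorname{gr}\ell$. Then $s_{n+1}=\ell t_{n+1}$, and $t_{n+1}\in\operatorname{dom}\ell$ solves the linear equation
$$\langle t_{n+1}-z_n,h\rangle+\tau_n\langle\ell t_{n+1}-r_n,\ell h\rangle=0\qquad(h\in\operatorname{dom}\ell).$$

**(II)** $\Gamma_n=\{(x,y):\langle x,\ell^*a_i\rangle=\langle y,a_i\rangle,\ 0\le i\le n\}$, where $\ell$ is densely defined and $a_0,a_1,\dots$ span a core of $\ell^*$. The last step of (2.4) is then a finite linear system.

**(III)** $\Gamma_n=\operatorname{gr}\ell\cap(\mathcal D\times Q)$. The last step is then a quadratic problem over
$$K:=\{x\in\mathcal D\cap\operatorname{dom}\ell:\ \ell x\in Q\}.$$

Three lemmas will be needed. The first is standard; compare [15].

**Lemma 2.4.** *Let $a_n\ge0$, $\theta_n\in(0,1]$ and $\sum_n\theta_n=\infty$. If $a_{n+1}\le(1-\theta_n)a_n+\theta_nb_n$ for large $n$, then $\limsup a_n\le\max\{0,\limsup b_n\}$.*

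*Proof.* If $b>\max\{0,\limsup b_n\}$, then $(a_{n+1}-b)_+\le(1-\theta_n)(a_n-b)_+$ for large $n$. Hence $(a_n-b)_+\to0$. ∎

The second is a convex form of the closed graph theorem.

**Lemma 2.5.** *Let $\ell$ be a closed linear operator and $K\ne\emptyset$. The following are equivalent:*

1. *$K$ is closed;*
2. *$\ell$ is bounded on $K\cap B$ for some ball $B$ of positive radius centered in $K$;*
3. *there is $M$ such that $\|\ell x\|\le M(1+\|x\|)$ for all $x\in K$.*

*Proof.* The graph of $\ell$ is weakly closed. Therefore the sets
$$F_k=\{x\in\operatorname{dom}\ell:\ \|\ell x\|\le k\}\tag{2.5}$$
are closed. If $K$ is closed, Baire's theorem shows that some $K\cap F_k$ has nonempty interior in $K$. This gives (2).

Suppose that $K\cap B\subseteq F_k$, where $B$ has center $a\in K$ and radius $\delta$. For $x\in K$, put $\theta=\delta/(\delta+\|x-a\|)$. Then $a+\theta(x-a)\in K\cap B$, so $\|\ell(x-a)\|\le2k/\theta$. This gives (3).

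Finally, assume (3) and let $K\ni x_i\to x$. A subsequence of $(\ell x_i)$ converges weakly to some $y\in Q$. Then $(x,y)\in\operatorname{gr}\ell$ and $x\in\mathcal D$, so $x\in K$. ∎

For the third lemma, put $c=\min\{1,\Psi\}$, $\kappa=\inf_n\gamma_n(1-\eta-\gamma_n)>0$, and
$$\rho_n=\|x_n-y_n\|^2+\kappa\sum_j\mu_j\|y_n-w_n^{(j)}\|^2+\|t_{n+1}-z_n\|^2+\tau_n\big(\|\tilde s_n-r_n\|^2+\|s_{n+1}-r_n\|^2\big).$$

**Lemma 2.6.** *Let Assumptions 2.1 and 2.3 and conditions (C1)–(C6) hold. For $(u,v)\in\widehat\Pi$, put $V_n=\|t_n-u\|^2+\tau_n\|s_n-v\|^2$. Then*
$$V_{n+1}\le(1-c\alpha_n)V_n+\alpha_n\big[2(\Phi(u)-\Phi(t_n))+\tau_n\|v\|^2+\alpha_n\|\xi_n\|^2\big]-\rho_n.\tag{2.6}$$
*Moreover, $(V_n)$, $(t_n)$ and $(\xi_n)$ are bounded, and $1+\|r_n\|=O(\tau_n^{-1/2})$.*

*Proof.* By (C5) and the convexity of $\|\cdot\|^2$,
$$\|x_n-u\|^2\le(1-\Psi\alpha_n)\|t_n-u\|^2+2\alpha_n(\Phi(u)-\Phi(t_n))+\alpha_n^2\|\xi_n\|^2,$$
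$$\|\tilde s_n-v\|^2\le(1-\alpha_n)\|s_n-v\|^2+\alpha_n\|v\|^2.$$
The resolvents are firmly nonexpansive, so
$$\|y_n-u\|^2\le\|x_n-u\|^2-\|x_n-y_n\|^2,\qquad\|r_n-v\|^2\le\|\tilde s_n-v\|^2-\|\tilde s_n-r_n\|^2.$$
Convexity and (2.3) give
$$\|z_n-u\|^2\le\sum_j\mu_j\|y_n-u-\gamma_n(y_n-w_n^{(j)})\|^2\le\|y_n-u\|^2-\kappa\sum_j\mu_j\|y_n-w_n^{(j)}\|^2.$$
The last step of (2.4) is the metric projection onto $\Gamma_n$ for the Hilbert norm $(\|x\|^2+\tau_n\|y\|^2)^{1/2}$. Since $(u,v)\in\Gamma_n$ and $\tau_{n+1}\le\tau_n$,
$$V_{n+1}\le\|z_n-u\|^2+\tau_n\|r_n-v\|^2-\|t_{n+1}-z_n\|^2-\tau_n\|s_{n+1}-r_n\|^2.$$
Combining these inequalities yields (2.6).

The function $\Phi$ is bounded below, and $\|\xi_n\|^2\le2L^2(1+\|u\|)^2+2L^2V_n$. Hence there is a constant $M$ such that $V_{n+1}\le(1-c\alpha_n/2)V_n+M\alpha_n$ for large $n$. By Lemma 2.4, $(V_n)$ is bounded, and therefore so are $(t_n)$ and $(\xi_n)$. The last assertion follows from $\|r_n-v\|^2\le V_n/\tau_n+\|v\|^2$. ∎

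## 3. Strong Convergence Analysis

The sequence $(s_n)$ may be unbounded, so we cannot take weak limits in $\mathcal H_2$. Instead, for $k\ge1$, we introduce
$$E_k=\{r\in Q:\ G_2(q,r)\le(1+\|q\|)/k\text{ for all }q\in Q\},$$
$$\Omega_k=\overline{\{x:\ (x,y)\in\Gamma_k\text{ and }d(y,E_k)\le1/k\text{ for some }y\}}.$$
These sets are closed and convex, and they decrease with $k$. By (2.1), $\bigcap_kE_k=EP(G_2)$. Define the relaxed feasible set and the relaxation gap by
$$\Pi^\sharp=C\cap\bigcap_k\Omega_k,\qquad\Delta=\inf_\Pi\Phi-\min_{\Pi^\sharp}\Phi.$$
Since $\Pi\subseteq\Pi^\sharp$, we have $0\le\Delta<\infty$.

**Lemma 3.1.** *Assume the hypotheses of Lemma 2.6. If $\rho_n=O(\alpha_n)$ and $t_n\rightharpoonup x$ along a subsequence, then $x\in\Pi^\sharp$.*

*Proof.* All limits are taken along the subsequence. The differences
$$x_n-t_n,\quad y_n-x_n,\quad y_n-w_n^{(j)},\quad z_n-y_n,\quad t_{n+1}-z_n$$
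tend to zero. Hence $y_n$, $z_n$ and $t_{n+1}$ converge weakly to $x$. Thus $x\in\mathcal D$, and (S2) gives $x\in Fix(S_j)$ for every $j$. By (2.2), (C2) and (A4),
$$G_1(q,x)\le\liminf G_1(q,y_n)\le0\qquad(q\in\mathcal D).$$
It follows from (2.1) that $x\in C$.

In the second space,
$$\|\tilde s_n-r_n\|+\|s_{n+1}-r_n\|=O\big((\alpha_n/\tau_n)^{1/2}\big)\to0.$$
Lemma 2.6 and (C4) then give
$$(1+\|r_n\|)\|\tilde s_n-r_n\|=O(\alpha_n^{1/2}/\tau_n)\to0.$$
Fix $k$. By (2.2) and (C2), eventually $r_n\in E_k$. Eventually we also have $\|s_{n+1}-r_n\|\le1/k$ and $(t_{n+1},s_{n+1})\in\Gamma_n\subseteq\Gamma_k$. Thus $t_{n+1}\in\Omega_k$ for large $n$. Since $\Omega_k$ is weakly closed, $x\in\Omega_k$. ∎

**Lemma 3.2.** *Let Assumptions 2.1 and 2.3 and condition (C6) hold. Then $\Pi^\sharp=\Pi$ in each of the following cases:*

- *(a) $G_2$ is coercive, in the sense that $\{r\in Q:G_2(q_0,r)\le\delta\}$ is bounded for some $q_0\in Q$ and $\delta>0$. This includes every bounded $Q$.*
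- *(b) There is $M$ such that $\|y\|\le M(1+\|x\|)$ for all $(x,y)\in\Gamma_0$.*

*Proof.* Let $x\in\Pi^\sharp$. Choose $(a_k,b_k)\in\Gamma_k$ and $e_k\in E_k$ with $\|a_k-x\|\le1/k$ and $\|b_k-e_k\|\le1/k$. In case (a), $E_k$ is bounded for $k\ge(1+\|q_0\|)/\delta$. In case (b), $\|b_k\|\le M(1+\|a_k\|)$. In either case $(b_k)$ is bounded, so $(b_k)$ and $(e_k)$ have a common weak cluster point $y$.

The sets $\Gamma_k$ and $E_k$ are decreasing and weakly closed. Hence $(x,y)\in\bigcap_k\Gamma_k$ and $y\in EP(G_2)$. Since $(x,y)\in\mathcal D\times Q$, condition (C6) gives $(x,y)\in\Gamma$. Therefore $x\in\Pi$. ∎

For the converse we need a notion of method. Let $G_1=G_2=0$, and let there be one single-valued mapping $S:\mathcal D\to\mathcal D$. Then $\Pi=K\cap Fix(S)$. A *deterministic method* is a rule which, at step $n$, uses the values $Sq_0,\dots,Sq_{n-1}$ to choose a query $q_n\in\mathcal D$ and an output $t_n\in\mathcal H_1$. The rule may depend in any way on $\ell$, $\mathcal D$, $Q$ and $\Phi$.

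**Lemma 3.3.** *Let $\ell$ be a closed linear operator for which $K$ is not closed, and let $\Phi$ satisfy (C5). For every deterministic method there is a firmly nonexpansive $S:\mathcal D\to\mathcal D$ such that $\Pi$ is nonempty and compact, and the outputs do not converge weakly to the solution of (1.2).*

*Proof.* Suppose that some method converges weakly to the solution for every such $S$.

The set $K$ is not contained in a line, since otherwise Lemma 2.5(3) would hold. In particular, the strictly convex function $\Phi$ is not constant on $K$. Choose $u_0\in K$, $\varepsilon>0$ and a closed ball $B_{-1}$, centered in $K$ and of positive radius, such that
$$\Phi\le\Phi(u_0)-2\varepsilon\quad\text{on }B_{-1}.\tag{3.1}$$
Fix $\xi\in\partial\Phi(u_0)$.

**Step 1: the answers.** While the method runs, we construct closed balls $B_{-1}\supseteq B_0\supseteq B_1\supseteq\cdots$, with centers in $K$ and positive radii tending to zero, and weights $\lambda_n\in(0,1]$. Put
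$$A_n=\operatorname{conv}(\{u_0\}\cup B_n),\qquad h_n=\max_{0\le k\le n}\lambda_kd(\cdot,A_k)^2.$$
The sets $A_n$ are convex, weakly compact and decreasing.

When $q_n$ is submitted, we choose $B_n$ so that $q_n\notin A_n$ unless $q_n=u_0$. Step 2 explains how. We then choose $\lambda_n$ with
$$\lambda_n\|p_i-u_0\|^2\le h_i(p_i)\qquad(i<n),\tag{3.2}$$
where $p_i$ are the earlier answers, and give the answer
$$p_n=\operatorname*{argmin}_{p\in\mathcal D}\big\{h_n(p)+\tfrac12\|p-q_n\|^2\big\}.$$

We check that (3.2) always permits a positive weight. If $q_i=u_0$, then $p_i=u_0$ and there is no restriction. If $q_i\ne u_0$, we claim that $h_i(p_i)>0$. Otherwise $p_i\in A_i$, so $p_i\ne q_i$ and $h_i\le\|\cdot-p_i\|^2$. At the point $p_i+\theta(q_i-p_i)\in\mathcal D$, the minimized function is then at most
$$\big(\theta^2+\tfrac12(1-\theta)^2\big)\|q_i-p_i\|^2.$$
For small $\theta>0$ this is below its value at $p_i$, a contradiction.

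Any infinite run of this construction defines a finite, convex and continuous function $h=\sup_nh_n\le\|\cdot-u_0\|^2$. It also defines the firmly nonexpansive mapping
$$Sq=\operatorname*{argmin}_{p\in\mathcal D}\big\{h(p)+\tfrac12\|p-q\|^2\big\}.$$
We have $h\ge h_n$. Since $u_0$ belongs to every $A_k$, (3.2) gives $h(p_n)=h_n(p_n)$. Thus $Sq_n=p_n$ for all $n$, and the run is the run of the method on $S$. If $z\in\overline K\subseteq\mathcal D$ is the common point of the balls, then
$$Fix(S)=\mathcal D\cap\bigcap_nA_n=[u_0,z].$$

**Step 2: the balls.** We proceed in phases $k=1,2,\dots$. At the start of phase $k$, Lemma 2.5 provides a point $a\in K$ in the interior of the current ball with $\|\ell a\|>k$. Replace the current ball by a smaller one, centered at $a$ and disjoint from the closed set $F_k$ of (2.5).

By (3.1), $a\ne u_0$. Choose $a'\in K$ off the line through $u_0$ and $a$, and put $I_k=[a,a']\subseteq K$. For each $q\ne u_0$, at most one point $b\in I_k$ satisfies $q\in[u_0,b]$.

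Throughout phase $k$ the centers stay in $I_k$, so the interior of the current ball contains infinitely many points of $I_k$. Given $q_n$, choose such a point $b$, with $q_n\notin[u_0,b]$ if $q_n\ne u_0$. A sufficiently small ball about $b$, of radius at most $2^{-n}$, can then serve as $B_n$.

The phase ends after its first step $n$ at which
$$\langle\xi,t_n-u_0\rangle<-\varepsilon.\tag{3.3}$$

**Step 3: the contradiction.** Suppose that phase $k$ never ends. Then $z\in I_k\subseteq K$, so $\Pi=[u_0,z]$. By (3.1), the solution $\bar u$ satisfies
$$\langle\xi,\bar u-u_0\rangle\le\Phi(\bar u)-\Phi(u_0)\le\Phi(z)-\Phi(u_0)\le-2\varepsilon.$$
Since $t_n\rightharpoonup\bar u$, inequality (3.3) holds for large $n$, and the phase does end.

Hence there are infinitely many phases. The point $z$ lies in no $F_k$, so $z\notin\operatorname{dom}\ell$. As $\operatorname{dom}\ell$ is a linear subspace containing $u_0$, it meets $[u_0,z]$ only at $u_0$. Thus $\Pi=\{u_0\}$. But (3.3) holds infinitely often, so $(t_n)$ does not converge weakly to $u_0$. This is the required contradiction. ∎

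We can now prove the main results.

**Theorem 3.4.** *Let $\Gamma$ be closed and convex, let $\Pi\ne\emptyset$, and let Assumptions 2.1 and 2.3 and conditions (C1)–(C6) hold. Then every sequence generated by (2.4) satisfies*
$$\limsup_{n\to\infty}\|t_n-\bar u\|^2\le\frac{2\Delta}{\min\{1,\Psi\}}.\tag{3.4}$$
*In particular, $t_n\to\bar u$ strongly if $\Delta=0$. In cases (a) and (b) of Lemma 3.2, problem (1.2) has a unique solution, and $(t_n)$ converges strongly to it.*

*Proof.* Fix $(u,v)\in\widehat\Pi$, and put $\Phi^\sharp=\min_{\Pi^\sharp}\Phi$. By Lemma 2.6,
$$V_{n+1}\le(1-c\alpha_n)V_n+\alpha_nb_n,\qquad b_n=2(\Phi(u)-\Phi(t_n))-\frac{\rho_n}{\alpha_n}+o(1).$$
The sequence $(b_n)$ is bounded above. We claim that
$$\limsup b_n\le2(\Phi(u)-\Phi^\sharp).\tag{3.5}$$
We may suppose that the upper limit is finite. Take a subsequence along which $(b_n)$ tends to it and $t_n\rightharpoonup x$. Since $\Phi$ is bounded below, $\rho_n/\alpha_n$ is bounded along this subsequence. Lemma 3.1 gives $x\in\Pi^\sharp$. Hence $\liminf\Phi(t_n)\ge\Phi(x)\ge\Phi^\sharp$ along the subsequence, which proves (3.5).

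Lemma 2.4 now gives $\limsup V_n\le2(\Phi(u)-\Phi^\sharp)/c$. Consequently,
$$\limsup\|t_n-\bar u\|\le\|u-\bar u\|+\big(2(\Phi(u)-\Phi^\sharp)/c\big)^{1/2}\qquad(u\in\Pi).$$
Letting $u\to\bar u$ within $\Pi$ yields (3.4).

In cases (a) and (b), $\Pi=\Pi^\sharp$ is closed. Therefore $\Delta=0$ and $\bar u\in\Pi$. ∎

A bounded $\ell$ falls under case (b), with choice (I). Case (a) allows every closed linear $\ell$, with any of the choices (I)–(III).

**Theorem 3.5.** *Let $\ell$ be a closed linear operator with $K\ne\emptyset$, and let $\Phi$ satisfy (C5). The following are equivalent.*

1. *$K=\mathcal D\cap\ell^{-1}(Q)$ is closed.*
2. *For all $G_1,G_2,S_j$ satisfying Assumptions 2.1 and 2.3 with $\Pi\ne\emptyset$, problem (1.2) has a solution $\bar u$. Moreover, under (C1)–(C4), scheme (2.4) with choice (III) satisfies $t_n\to\bar u$ and $\ell t_n\rightharpoonup\ell\bar u$.*
3. *Some deterministic method converges weakly to the solution of (1.2) whenever $G_1=G_2=0$, there is one firmly nonexpansive mapping $S:\mathcal D\to\mathcal D$, and $\Pi$ is nonempty and compact.*

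*Proof.* Assume (1). By Lemma 2.5, choice (III) satisfies case (b) of Lemma 3.2. Theorem 3.4 gives $\bar u\in\Pi$ and $t_n\to\bar u$. Since $t_n\in K$ for $n\ge1$, the sequence $(\ell t_n)$ is bounded. The graph is weakly closed, so $\ell\bar u$ is its only weak cluster point. This proves (2).

A firmly nonexpansive mapping satisfies Assumption 2.3 with $\eta=0$. Once its parameters, its starting point and a selection of $\partial\Phi$ are fixed, (2.4) is a deterministic method with queries $q_n=y_n$. Hence (2) implies (3).

Finally, (3) implies (1) by Lemma 3.3. ∎

## 4. Examples and Results

**Example 4.1 (gradient bounds).** Let $O\subset\mathbb R^d$ be bounded and open. Take $\mathcal D=\mathcal H_1=L^2(O)$ and $\mathcal H_2=L^2(O)^d$. Let $\ell=\nabla$ with domain $H^1_0(O)$, and let $Q=\{y:|y|\le1\text{ a.e.}\}$. The operator is closed and unbounded, while $Q$ is bounded. Theorem 3.4(a) therefore applies to all consistent data satisfying our assumptions. With choice (I), the last step of (2.4) is the linear Dirichlet problem
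$$t_{n+1}-\tau_n\operatorname{div}\nabla t_{n+1}=z_n-\tau_n\operatorname{div}r_n,\qquad t_{n+1}\in H_0^1(O).$$

**Example 4.2 (a limit outside the domain).** Let $\mathcal D=\mathcal H_1=\mathcal H_2=L^2(0,1)$, and let $\ell x=x'$ on $H^1(0,1)$. Take $Q=\{y\ge0\}$, $G_1=G_2=0$, $S_1=I$, and choice (I). Then $\Pi$ consists of the nondecreasing functions in $H^1$, and it is not closed.

Here $E_k=Q$. For $0\le\varphi\in C_c^\infty(0,1)$, every $x\in\Omega_k$ satisfies $-\int x\varphi'\ge-\|\varphi\|/k$. Thus each element of $\Pi^\sharp$ has a nonnegative distributional derivative and is nondecreasing. Truncation and mollification show that such a function lies in $\overline\Pi$.

Hence $\Delta=0$. For $\Phi=\frac12\|\cdot-b\|^2$, the scheme converges in $L^2$ to the nondecreasing function nearest to $b$, even if that function has jumps. So the gap can vanish for a particular problem although $K$ is not closed.

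**Example 4.3 (failure of (1.3)).** Let $\mathcal D=Q=\mathcal H_1=\mathcal H_2=\mathbb C$, regarded as a real Hilbert space. Take $\ell=I$, $\hbar=\frac12$, $m_n=1$, and
$$G_1(x,y)=\langle3ix,y-x\rangle,\qquad G_2(x,y)=\langle2ix,y-x\rangle,\qquad S_jx=\{5ix\}.$$
Assumptions 2.1 and 2.3 hold with $\eta=12/13$, and $\Pi=\{0\}$. The resolvents are multiplication by $(1+3i)^{-1}$ and $(1+2i)^{-1}$. In (1.3) we therefore have
$$y_n=\frac1{1+3i}\cdot\frac{1+i}{1+2i}\,x_n=\frac{x_n}{5i}.$$
It follows that $w_n^{(j)}=x_n$ and $t_{n+1}=x_n$, for any $\gamma_n$. If $\Phi=\frac12|\cdot-b|^2$ and $t_0=b\ne0$, then $t_n=b\notin\Pi$ for all $n$.

Thus [1, Theorem 3.4] does not hold as printed. For this reason, (2.4) averages the points $w_n^{(j)}$ with $y_n$ rather than with $x_n$.

**Remark 4.4.**

1. If $\ell$ is bounded and defined on $\mathcal H_1$, no equation has to be solved. Put $a_n=\ell z_n-r_n$ and use the half-space $\Gamma_n=\{(x,y):\langle a_n,\ell x-y\rangle\le0\}$. The last step becomes
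$$t_{n+1}=z_n-\tau_n\beta_n\ell^*a_n,\qquad s_{n+1}=r_n+\beta_na_n,\qquad\beta_n=\frac{\|a_n\|^2}{\|a_n\|^2+\tau_n\|\ell^*a_n\|^2},$$
with $\beta_n=0$ if $a_n=0$. These sets are not nested, but Lemma 2.6 uses only $\widehat\Pi\subseteq\Gamma_n$. Moreover, $\rho_n\ge\tau_n\|a_n\|^2/(1+\tau_0\|\ell\|^2)$. In the proof of Lemma 3.1 we thus get $a_n\to0$ and $r_n\rightharpoonup\ell x$. Since eventually $r_n\in E_k$ for each $k$, we obtain $x\in\Pi$. The proof of Theorem 3.4, with $\Pi$ in place of $\Pi^\sharp$, gives $t_n\to\bar u$. This establishes the conclusion sought in [1] by an explicit scheme.

2. Suppose that (1.2) has a solution and that a bound $R\ge\|\ell\bar u\|$ is known. Replacing both $\Gamma$ and $\Gamma_n$ by $\{(x,\ell x):\|\ell x\|\le R\}$ leaves the solution unchanged, and case (b) applies. Such an a priori estimate therefore gives strong convergence for every closed $\ell$.

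3. For bounded linear operators $A$ and $B$, the set $\Gamma=\{(x,y):Ax=By\}$ is closed and convex. When $G_2$ is coercive, Theorem 3.4 thus covers split equality problems whose objective depends on $x$ alone.

## 5. Conclusions

For strongly convex minimization over split equilibrium and demicontractive fixed point constraints, boundedness of a closed operator $\ell$ can be replaced by closedness of $\mathcal D\cap\ell^{-1}(Q)$. No weaker condition on $(\ell,\mathcal D,Q)$ allows a deterministic method to converge for all data. Individual problems outside this class are still solved by (2.4) when their relaxation gap vanishes. We have not obtained convergence rates, and the necessity result does not cover randomized methods or general convex couplings.
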